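\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cm}{\mathbb{C}_{-}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{Accuracy Limits of Left Half-Plane Interpolations and Modal Parameter Recovery for Systems with an LFT Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interpolation conditions to the left of the imaginary axis have been proposed as data for recovering the parameters of a linear system. This paper determines how accurately they can be obtained. The plant has one input and one output, has order at most $n$, and is stable and bounded by one on $\re s\ge -1$. The input has at most unit energy and may use feedback, and the output is corrupted by white noise of amplitude $\eps$. At a fixed point with real part in $(-1,0)$, the minimax error is $\eps^{1-\alpha}$ up to powers of $\ln(1/\eps)$, uniformly in $n$. The loss $\alpha$ depends on $n$ and $\eps$ only through $n/\ln(1/\eps)$, and at a real point it is the root of an explicit scalar equation. The same law governs the natural frequency and damping ratio of a slow mode observed together with unknown fast dynamics of order $n$. When all other dynamics are known, the exact error exponent is found for interpolation estimates that are affine in the output of an open-loop experiment. It tends to zero as the interpolation point approaches the set of possible poles.
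\end{abstract}

\section{Introduction}

A tangential interpolation records the value or a derivative of a transfer function at one point of the complex plane. It can be read from the steady state response to an exponential input \cite{astolfi,zhou}. This suggests identifying a plant in two stages: first estimate a few interpolations, and then solve for the parameters.

Zhou and Li \cite{zl} study the second stage for plants whose system matrices depend on the parameters through a linear fractional transformation (LFT). They give a first order bound on the parameter error in terms of the interpolation error. Their example recovers a natural frequency and a damping ratio from points in the open left half-plane. With the relative interpolation error held fixed, they report that accuracy usually improves when the points move towards the poles. Efficient acquisition of interpolations off the imaginary axis is the first further issue that they list, and the difficulty is also noted in \cite{zhou}.

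Two kinds of earlier results bear on this issue. For bounded analytic functions without any restriction on the order, continuation loses a fixed fraction of the accurate digits. This is the three-lines theorem, and sharp forms for other geometries and noise models are given in \cite{dt,tref,gh}. For a plant of fixed order, the error is eventually proportional to the noise level, but the constant is large. Asymptotic variances of stable pole estimates grow exponentially with the order \cite{mh}, and an exponential lower bound on the sample size for pole identification is proved in \cite{llmc}. These results do not determine the best accuracy for a given order at a given noise level.

This paper gives lower and upper bounds that agree up to logarithmic factors for all orders at once. The setting is a single-input single-output plant, white output noise of amplitude $\eps$, and unit input energy. Suppose that the plant has order at most $n$ and is stable and bounded by one on $\re s\ge-1$. Then its value at $-\sigma\in(-1,0)$ has minimax error $\eps^{1-\beta}$, up to such factors, where
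\begin{equation}\label{eq:intro}
\sigma=\beta+2\pi c\sum_{m=1}^{\infty}\frac{\sin(m\pi\beta)}{\sinh(m\pi^{2}c)},\qquad c=\frac{2n}{\ln(1/\eps)}.
\end{equation}
The two known behaviors are the limits $c\to\infty$ and $c\to0$. At a nonreal point the exponent is the value of a linear program over measures, for which explicit bounds are given. The same exponent limits every method of recovering a natural frequency and a damping ratio in the presence of unknown fast dynamics. Finally, on the two-parameter model of \cite{zl}, an open-loop first stage that is affine in the output must lose a power of $\eps$ at left half-plane points. This power is determined exactly.

Several of the tools are classical. The link between growth of rational functions and condenser capacity is due to Gonchar \cite{gonchar}. The conformal map behind (\ref{eq:intro}) is that of a parallel plate capacitor \cite{palmer}. The reduction of estimation to a hardest pair of plants follows \cite{donoho}. The role of the convex hull for affine estimates is explained in \cite{cl}, and the affine estimate used here is a Carleman formula \cite{aiz}. The new steps are a sharp three-lines inequality under a degree constraint, the solution of its extremal problem, and the construction of bounded plants that nearly attain it.

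Section II states the problem. Interpolations are treated in Section III, modal parameters in Section IV, and affine estimates in Section V. Section VI gives numerical values and Section VII concludes. Proofs are collected in the appendix.

Throughout, $j=\sqrt{-1}$ and $L=\ln(1/\eps)$. The open left half-plane is $\Cm$, the strip $-1<\re s<0$ is $S$, and the line $\re s=-1$ is $\ell$. The supremum norm on the imaginary axis is $\|\cdot\|_\infty$, and $\|\mu\|$ is the mass of a positive measure. A measure is called symmetric if it is invariant under conjugation. The letter $C$ stands for positive constants that may change from line to line and never depend on $n$ or $\eps$.

\section{Problem Formulation and Preliminaries}

Let a stable plant with real proper transfer function $H$ start at rest, and let $Hu$ be its response to an input $u$. The measurement is
\begin{equation}\label{eq:model}
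dY(t)=(Hu)(t)\,dt+\eps\,dW(t),\qquad 0\le t\le T,
\end{equation}
where $W$ is a standard Wiener process.

\begin{Assumption}\label{as:1}
The duration $T$ is finite and otherwise free. The input is a nonanticipative function of $Y$, possibly randomized, and $\int_0^Tu^2dt\le1$ on every path.
\end{Assumption}

An energy budget $E$ amounts to replacing $\eps$ by $\eps/\sqrt E$. The upper bounds need only simple inputs. An input is called \emph{regular} if it has unit energy, has the form $\Pi e^{\Xi t}\xi_0$ with $\Xi$ Hurwitz, and its Laplace transform $\hat u$ has no zero on the imaginary axis. An example is $2e^{-2t}$.

\begin{Definition}
The minimax error of a quantity over a class of plants is the infimum of all $r$ with the following property. Some experiment satisfying Assumption \ref{as:1} and some estimator give an error at most $r$, with probability at least $3/4$, for every plant in the class.
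\end{Definition}

Let $\mathcal R_n$ be the set of real proper rational functions of degree at most $n$ that have no pole in $\re s\ge-1$ and have modulus at most one there. Other decay margins and gains reduce to these by scaling. In controllable canonical form, the system matrices are affine in $2n+1$ coefficients, which is a special case of an LFT structure.

\medskip\noindent{\bf Problem.} {\it Find the minimax error of $H^{(k)}(\lambda)$ over $\mathcal R_n$ for $\lambda=-\sigma+j\omega\in S$, as a function of both $n$ and $\eps$. Find the corresponding limits for recovering a natural frequency and a damping ratio.}
\medskip

The answer is expressed through the Green function of $\Cm$ and its potentials,
\[
g(s,p)=\ln\left|\frac{s+\bar p}{s-p}\right|,\qquad G^\mu(s)=\int g(s,p)\,d\mu(p).
\]
Let $F\subset\Cm$ be a segment, or a finite union of disjoint closed Jordan regions with piecewise smooth boundaries. Its equilibrium measure $\mu_F$ lies on $\partial F$. The potential $h_F=G^{\mu_F}$ is continuous, equals one on $F$, is harmonic with values in $(0,1)$ on $\Cm\setminus F$, and vanishes on the imaginary axis and at infinity. The capacity of $F$ is $\|\mu_F\|$. See \cite{ag,st}.

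\begin{Definition}\label{def:alpha}
For $c\ge0$, let $\mathcal M(c)$ be the set of symmetric positive measures $\mu$ on $\ell$ with $\|\mu\|\le c$ and $G^\mu\le1$ in $\Cm$. For $\lambda\in S$, define
\[
\alpha_\lambda(c)=\sup_{\mu\in\mathcal M(c)}G^\mu(\lambda).
\]
\end{Definition}

Each of these potentials is harmonic in $S$ with values in $[0,1]$, so its gradient is locally bounded. Also, $g(\lambda,\cdot)$ is bounded on $\ell$, and a measure can be scaled down to a smaller mass. Hence, on every compact subset of $S$,
\begin{equation}\label{eq:lip}
|\alpha_\lambda(c)-\alpha_{\lambda'}(c')|\le C\left(|\lambda-\lambda'|+|c-c'|\right).
\end{equation}

The next two lemmas are standard. Short proofs are included in the appendix.

\begin{Lemma}\label{lem:test}
If a class contains plants $H_0,H_1$ with $\|H_0-H_1\|_\infty\le\eps/2$, then the minimax error of any quantity is at least half the distance between its values at $H_0$ and $H_1$.
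\end{Lemma}

\begin{Lemma}\label{lem:sweep}
Let $\nu$ be a symmetric positive measure with compact support in $\Cm$ and $\|\nu\|\le c$. Then some $\mu\in\mathcal M(c)$ satisfies $G^\mu=\min\{G^\nu,1\}$ on $\ell$.
\end{Lemma}

\section{Accuracy of Left Half-Plane Interpolations}

The upper bounds rest on a version of the three-lines theorem that takes the number of poles into account.

\begin{Lemma}\label{lem:three}
Let $\Delta$ be a real proper rational function with no pole in the closure of $S$ and at most $2n$ poles in $\Cm$, counted with multiplicity. If $|\Delta|\le\eps<1$ on the imaginary axis and $|\Delta|\le1$ on $\ell$, then
\[
|\Delta(\lambda)|\le\eps^{1-\alpha_\lambda(2n/L)}\qquad\text{for all }\lambda\in S.
\]
\end{Lemma}

For a lower bound, a function that nearly attains this inequality must also be the difference of two bounded plants of order $n$. In general, splitting the poles of a bounded function can produce very large terms. The following construction avoids this by controlling every residue.

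\begin{Lemma}\label{lem:allpass}
Let $\lambda$ range over a compact subset of $S$, and let $\eps$ be sufficiently small. There is an integer $N$ with $L^2\le N\le CL^2$ such that the following holds for every $n\ge0$. Some real rational function $B$ has modulus one on the imaginary axis and satisfies
\begin{equation}\label{eq:B}
\eps B(s)=\eps\prod_i\frac{s+\bar p_i}{s-p_i}=\eps+\sum_i\frac{r_i}{s-p_i},\qquad |r_i|\le6,\qquad
\eps|B(\lambda)|\ge C^{-1}\eps^{1-\alpha_\lambda(2n/L)}.
\end{equation}
The poles $p_i$ are distinct and nonreal, and have real part $-1-1/N$. There are at most $N$ of them, and they form at most $2\lfloor n/2\rfloor$ conjugate pairs.
\end{Lemma}

\begin{Theorem}\label{th:1}
Fix $\lambda\in S$ and an integer $k\ge0$. There are constants $C$ and $\eps_0>0$ such that, for all $\eps<\eps_0$ and all $n\ge2k$, the minimax error $e$ of $H^{(k)}(\lambda)$ over $\mathcal R_n$ satisfies
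\[
C^{-1}L^{-4}\,\eps^{1-\alpha_\lambda(2n/L)}\ \le\ e\ \le\ CL^{k+3/2}\,\eps^{1-\alpha_\lambda(2n/L)}.
\]
The upper bound holds for every $n$. It is achieved with any fixed regular input, with constants depending on that input.
\end{Theorem}

Thus feedback and input design can improve on a single decaying exponential by logarithmic factors at most. A derivative of fixed order has the same exponent as the value.

The theorem also covers the interpolation matrix of \cite{zl}, which for a scalar plant is $\Gamma=\Pi H(\Xi)$. Let $(\Xi,\Pi)$ be observable with spectrum in $S$. Then $\Gamma$ is a linear function of finitely many values and derivatives of $H$, and it determines the value at each eigenvalue linearly. The upper bound is obtained from one fitted plant, so it holds for all these quantities together. The minimax error of $\Gamma$ therefore has the same form, with $\alpha_\lambda$ maximized over the eigenvalues.

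To evaluate the exponent, define for $c>0$
\begin{equation}\label{eq:psi}
\psi_c(v)=\lim_{M\to\infty}\sum_{m=-M}^{M}\tanh\frac{v+2m}{2c}.
\end{equation}
This function increases from $0$ to $1$ on $[0,1]$. Let $\beta_\sigma(c)$ be the solution of $\psi_c(\beta)=\sigma$.

\begin{Theorem}\label{th:2}
Let $0<\sigma<1$ and $c>0$.
\begin{itemize}
\item At the real point $\lambda=-\sigma$, one has $\alpha_\lambda(c)=\beta_\sigma(c)$. An optimal measure is the equilibrium measure of the segment $[-1-ja,-1+ja]$ of capacity $c$.
\item At $\lambda=-\sigma+j\omega$ with $\omega\ne0$,
\begin{equation}\label{eq:sandwich}
\beta_\sigma(c/2)\le\alpha_\lambda(c)\le\min\left\{\beta_\sigma(c),\ \beta_\sigma(c/2)+\frac{c\sigma}{\omega^2}\right\}.
\end{equation}
\item The number $\beta=\beta_\sigma(c)$ solves the first equation in (\ref{eq:intro}), and $0<\beta<\min\{\sigma,\,c\ln\frac{1+\sigma}{1-\sigma}\}$. Moreover,
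\[
\beta=c\ln\frac{1+\sigma}{1-\sigma}+O(ce^{-1/c})\quad(c\to0),\qquad
\sigma-\beta\sim4\pi\sin(\pi\sigma)\,c\,e^{-\pi^2c}\quad(c\to\infty).
\]
\end{itemize}
\end{Theorem}

At every $\lambda\in S$, the error is therefore $\eps^{1-o(1)}$ exactly when $n/L\to0$. It is $\eps^{1-\sigma+o(1)}$, the rate given by the three-lines theorem, exactly when $n/L\to\infty$. Knowledge of the order improves the exponent only while the order is at most proportional to the number of accurate digits.

\section{Recovery of Natural Frequency and Damping Ratio}

As in the example of \cite{zl}, let $\theta=(\zeta_p,\omega_p)$ and
\[
q_\theta(s)=s^2+2\zeta_p\omega_ps+\omega_p^2=(s-p)(s-\bar p),\qquad \im p>0.
\]

\begin{Assumption}\label{as:2}
The vector $\theta$ lies in a closed rectangle $\mathbf\Theta\subset(0,1)\times(0,\infty)$ with nonempty interior.
\end{Assumption}

Let $\mathcal P$ be the resulting set of poles $p$. The map $\theta\mapsto p$ and its inverse are Lipschitz. Suppose that the mode is observed together with unknown faster dynamics,
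\begin{equation}\label{eq:modal}
H(s)=\frac1{q_\theta(s)}+R(s),\qquad\theta\in\mathbf\Theta,\quad R\in\mathcal R_n.
\end{equation}
The system matrices are polynomial in the parameters, so this family also has an LFT structure.

\begin{Theorem}\label{th:3}
Let Assumption \ref{as:2} hold with $\mathcal P\subset S$, and put $\alpha=\max_{p\in\mathcal P}\alpha_p(2n/L)$. There are constants $C$ and $\eps_0>0$ such that, for all $\eps<\eps_0$ and all $n\ge0$, the minimax error $e$ of $\theta$ over the class (\ref{eq:modal}) satisfies
\[
C^{-1}L^{-6}\,\eps^{1-\alpha}\ \le\ e\ \le\ CL^{3/2}\,\eps^{1-\alpha}.
\]
\end{Theorem}

The lower bound allows arbitrary use of the whole record. No choice of interpolation points, derivative orders or recovery algorithm can avoid it. For a mode with $\im p$ large, (\ref{eq:sandwich}) shows that the loss is close to $\beta_\sigma(n/L)$ with $\sigma=\zeta_p\omega_p$.

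\section{Recovery with an Affine First Stage}

In the example of \cite{zl}, all other dynamics are known:
\begin{equation}\label{eq:known}
H(s,\theta)=R_0(s)/q_\theta(s),\qquad\theta\in\mathbf\Theta.
\end{equation}
Here the loss comes from the form of the first stage. Call an estimate \emph{affine} if the input is deterministic and the estimate is $b+\int_0^T\phi\,dY$, with deterministic $b\in\mathbb C$ and complex $\phi\in L^2$. Least squares fitting of a steady state response, the continuous-time counterpart of the estimate in \cite{zhou}, has this form for any fixed weighting and waiting time.

\begin{Theorem}\label{th:4}
Let Assumption \ref{as:2} hold, and let $F$ be the union of $\mathcal P$ and its mirror image in the real axis. Let $R_0$ be real rational, with no finite pole in $\re s\ge0$, no zero on the imaginary axis, and $R_0/q_\theta$ proper. Let $\lambda\in\Cm\setminus F$ be neither a zero nor a pole of $R_0$. Among affine estimates, the minimax error of $H(\lambda,\theta)$ over the class (\ref{eq:known}) is
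\[
\eps^{1-h_F(\lambda)+o(1)}\qquad(\eps\to0).
\]
\end{Theorem}

\begin{Corollary}\label{cor:1}
In Theorem \ref{th:4}, let $\lambda$ be nonreal. Recover $\theta$ by equating $H(\lambda,\theta)$ to an affine estimate and solving with $\omega_p>0$, counting the absence of a solution as a failure. The best worst-case error of this procedure is $\eps^{1-h_F(\lambda)+o(1)}$. At a nonzero point of the imaginary axis, the same procedure achieves $O(\eps)$.
\end{Corollary}

Since $h_F(\lambda)\to1$ as $\lambda$ approaches $F$, the error exponent tends to zero there. This does not contradict the simulations of \cite{zl}, in which the interpolation error is prescribed. It shows that, with an affine first stage and small noise, the cost of obtaining a left half-plane interpolation outweighs any gain in the sensitivity of the second stage.

\section{Numerical Example}

The table gives the error exponent $1-\beta$ of Theorem \ref{th:1} at $\lambda=-1/2$, computed from (\ref{eq:psi}). Its last row is the better of the two limiting bounds, $\max\{1/2,\,1-c\ln3\}$. Logarithmic factors are not included.
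\begin{center}
\begin{tabular}{|c||c|c|c|c|}\hline
$c=2n/L$ & 0.1 & 0.25 & 0.5 & 1\\\hline\hline
Exact exponent & 0.890 & 0.727 & 0.545 & 0.501\\\hline
Limiting bounds & 0.890 & 0.725 & 0.500 & 0.500\\\hline
\end{tabular}
\end{center}
At $n=L/2$, the order constraint has almost ceased to affect the exponent.

The plant of \cite{zl} has $\theta=(0.1,5)$ and
\[
R_0(s)=\frac{6(s+2)(s^2+3.2s+64)}{(s+3)(s+5)}.
\]
Its interpolation points have real part $-0.05$. Theorem \ref{th:4} applies to each of them, for every rectangle as in Assumption \ref{as:2} on which $\zeta_p\omega_p>0.05$. Corollary \ref{cor:1} concerns recovery from one conjugate pair of points. The overdetermined second stage simulated in \cite{zl} is not analyzed here.

\section{Concluding Remarks}

For scalar plants with a known decay margin and gain bound, under white output noise, the accuracy of left half-plane interpolations has been determined up to logarithmic factors, uniformly in the order. The same exponent governs modal parameters in the presence of unknown fast dynamics.

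Three issues remain open. The powers of $L$ in the lower and upper bounds differ. At nonreal points the exponent is characterized exactly, but only bounded in closed form. The estimators in Theorems \ref{th:1} and \ref{th:3} solve a nonconvex feasibility problem, and no polynomial time implementation is claimed.

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs of the Technical Results}

\pf{Lemma \ref{lem:test}}
The drift in (\ref{eq:model}) has bounded energy on every path, so Girsanov's theorem \cite{ls} applies. The Kullback--Leibler divergence between the two laws of the data is
\[
\frac1{2\eps^2}\,\mathbb E_0\int_0^T\big((H_0-H_1)u\big)^2dt\le\frac18.
\]
By Pinsker's inequality, their total variation distance is at most $1/4$. If $r$ is less than half the distance between the two values, the two success events are disjoint. Success with probability $3/4$ under both plants would then force a total variation distance of at least $1/2$. \done

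\pf{Lemma \ref{lem:sweep}}
The function $v=\min\{G^\nu,1\}$ is nonnegative and superharmonic in $\Cm$. Its balayage onto $\ell$ is superharmonic, lies between $0$ and $v$, and is harmonic off $\ell$. It equals $v$ on $\ell$, because a line is not thin at any of its points. Being dominated by a potential, it is itself a potential $G^\mu$. These properties of balayage can be found in \cite{ag}. The measure $\mu$ lies on $\ell$ and is symmetric, and $G^\mu\le1$. For every closed disc $K\subset\Cm$,
\[
\mu(K)\le\int h_K\,d\mu=\int G^\mu d\mu_K\le\int G^\nu d\mu_K=\int h_K\,d\nu\le c.
\]
Such discs exhaust $\Cm$, so $\|\mu\|\le c$. \done

\pf{Lemma \ref{lem:three}}
Assume $\Delta\not\equiv0$ and put $U=1+L^{-1}\ln|\Delta|$. Let $\nu$ place mass $1/L$ at each pole $p$ of $\Delta$ in $\Cm$, with multiplicity. The function $\Delta(s)\prod_p(s-p)/(s+\bar p)$ is bounded and analytic in $\Cm$, and its modulus is at most $\eps$ on the axis. Hence $U\le G^\nu$ in $\Cm$.

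Also $U\le1$ on $\ell$. Lemma \ref{lem:sweep} thus gives $\mu\in\mathcal M(2n/L)$ with $U\le G^\mu$ on $\ell$. In $S$, the function $U-G^\mu$ is subharmonic and bounded above. Its upper limits at finite boundary points are nonpositive, since $G^\mu$ is nonnegative and lower semicontinuous. The Phragm\'en--Lindel\"of principle gives $U(\lambda)\le G^\mu(\lambda)\le\alpha_\lambda(2n/L)$. \done

\pf{Lemma \ref{lem:allpass}}
Identify $\ell$ with the real line through $y\mapsto-1+jy$. Put
\[
f(y)=g(\lambda,-1+jy)=\frac12\ln\left(1+\frac{4\sigma}{(1-\sigma)^2+(y-\omega)^2}\right),\qquad
\kappa(y)=\frac12\ln\left(1+\frac4{y^2}\right).
\]
The Green function between two points of $\ell$ is $\kappa(y-y')$. By Definition \ref{def:alpha} and (\ref{eq:lip}), there is a symmetric measure $\mu$ on $\ell$ with
\begin{equation}\label{eq:mu}
\|\mu\|\le4\lfloor n/2\rfloor,\qquad G^\mu\le L,\qquad\int f\,d\mu\ge L\alpha_\lambda(2n/L)-C.
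\end{equation}

\emph{Truncation.} The measure has no atoms, since its potential is bounded. As $\kappa(1/2)>1$, each interval of length one has mass at most $L$. Since $f(y)\le2/(y-\omega)^2$, the set $|y|>|\omega|+L$ contributes at most $C$ to $\int f\,d\mu$. Remove this part of $\mu$. Then (\ref{eq:mu}) still holds, and $\|\mu\|\le N$ for an integer $N$ with $L^2\le N\le CL^2$.

\emph{Choice of poles.} For $1\le i\le\lfloor\|\mu\|/2\rfloor$, choose $y_i>0$ with $\mu([0,y_i])=i-1/2$, and put $y_{-i}=-y_i$. The mass between neighboring nodes is exactly one. Let $p_i=-1-1/N+jy_i$, and define $B$ by the product in (\ref{eq:B}), an empty product being one. The assertions on the number and location of the poles hold, and $|B|=1$ on the axis.

\emph{Residues.} Fix $i$. To each $l\ne i$, assign the interval between $y_l$ and its neighboring node in the direction of $y_i$. These intervals have mass one and disjoint interiors. On the interval assigned to $l$, one has $\kappa(y-y_i)\ge\kappa(y_l-y_i)$. Therefore
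\[
\sum_{l\ne i}\kappa(y_l-y_i)\le G^\mu(-1+jy_i)\le L.
\]
Moreover $g(p_i,p_l)\le\kappa(y_l-y_i)+\ln(1+1/N)$. It follows that
\[
|r_i|=2\eps\left(1+\frac1N\right)\exp\sum_{l\ne i}g(p_i,p_l)\le2\eps\left(1+\frac1N\right)^Ne^L\le6.
\]

\emph{Value at $\lambda$.} The distribution functions of $\mu$ and of the counting measure of the nodes, both normalized to vanish at zero, differ by at most one. Integration by parts gives
\[
\Big|\int f\,d\mu-\sum_if(y_i)\Big|\le\int|f'|\,dy=2\max f.
\]
On $\re p\le-1$, the gradient of $g(\lambda,p)$ in $p$ is at most $2/(1-\sigma)$. Moving at most $N$ nodes through the distance $1/N$ thus changes the sum by at most $C$. Hence $\ln|B(\lambda)|=\sum_ig(\lambda,p_i)\ge L\alpha_\lambda(2n/L)-C$. \done

\pf{Theorem \ref{th:1}}
\emph{Lower bound.} Apply Lemma \ref{lem:allpass} with $n-2k$ in place of $n$. By (\ref{eq:lip}), this changes the last bound in (\ref{eq:B}) only by a constant factor. Divide the conjugate pairs into two groups of at most $\lfloor(n-2k)/2\rfloor$ pairs. This gives $\eps B=B_0-B_1$, where $B_0$ and $B_1$ are real, have degree at most $n-2k$, and have modulus at most $1+6N^2$ on $\re s\ge-1$.

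Let $m_\lambda$ be the minimal polynomial of $\lambda$ over $\mathbb R$, and put
\[
w(s)=\left(\frac{m_\lambda(s)}{(s+2)^{\deg m_\lambda}}\right)^k.
\]
This function has degree at most $2k$, is bounded on $\re s\ge-1$, and has a zero of exact order $k$ at $\lambda$. For a sufficiently small constant $\eta>0$, the plants $H_i=\eta N^{-2}wB_i$ belong to $\mathcal R_n$ and satisfy $\|H_0-H_1\|_\infty\le\eps/2$. Furthermore,
\[
|(H_0-H_1)^{(k)}(\lambda)|=\eta N^{-2}|w^{(k)}(\lambda)|\,\eps|B(\lambda)|\ge C^{-1}L^{-4}\eps^{1-\alpha_\lambda(2n/L)}.
\]
Lemma \ref{lem:test} gives the lower bound.

\emph{Upper bound.} Fix a regular input, and let $d$ be the relative degree of $\hat u$. Choose $a>0$ so that $\hat u$ and all plants in the class are analytic and uniformly bounded on $\re s\ge-a$. By Parseval's identity, $e^{at}(Hu)(t)$ has $L^2$ norm at most $C$. With $T=L/a$, it follows that $\int_T^\infty|Hu|\,dt\le C\eps$.

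Put $Z(y)=\int_0^Te^{-jyt}dY(t)$. By Doob's inequality, $\max_{t\le T}|W(t)|\le2\sqrt T$ with probability at least $3/4$. On this event, integration by parts bounds the noise in $Z(y)$ by $2\eps\sqrt T(1+|y|T)$. Thus, for a known constant $C_0$,
\begin{equation}\label{eq:fit}
|Z(y)-\hat u(jy)H(jy)|\le C_0\eps L^{3/2}(1+|y|)\qquad\text{for all real }y.
\end{equation}
Fix a sequence that is dense in the class for $\|\cdot\|_\infty$. Let $\widehat H$ be its first member satisfying (\ref{eq:fit}) with $2C_0$ in place of $C_0$, or any fixed plant if there is none. On the above event such a member exists. Since $|\hat u(jy)|\ge C^{-1}(1+|y|)^{-d}$,
\begin{equation}\label{eq:axis}
|\widehat H(jy)-H(jy)|\le C\eps L^{3/2}(1+|y|)^{d+1}.
\end{equation}
Hence, for $C$ large enough,
\[
\Delta(s)=\frac{\widehat H(s)-H(s)}{CL^{3/2}(s-1)^{d+1}}
\]
satisfies the hypotheses of Lemma \ref{lem:three}. Together with (\ref{eq:lip}), this gives $|\widehat H(s)-H(s)|\le CL^{3/2}\eps^{1-\alpha_\lambda(2n/L)}$ for $|s-\lambda|\le1/L$. Cauchy's estimate completes the proof. \done

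\pf{Theorem \ref{th:2}}
The capacity of $I=[-1-ja,-1+ja]$ increases continuously from $0$ to $\infty$ with $a$. Choose $a$ so that it equals $c$. Then $\mu_I\in\mathcal M(c)$. Let $\lambda=-\sigma$.

\emph{A dual measure.} The slit quadrant $D=\{\re s<0,\ \im s>0\}\setminus I$ is simply connected. Let $Q$ map it conformally onto the upper half-plane, sending the boundary points $\lambda$ and $\infty$ to $\infty$ and $0$. By reflection, $Q$ has a simple pole at $\lambda$ with a negative residue. Scale $Q$ so that this residue is $-1$.

Follow the boundary of $D$ in the positive direction, starting from infinity along the negative real axis. One meets the left side of the slit, then its right side, and then $\lambda$. Along this path $Q$ increases from $0$ to $+\infty$. Its boundary values $Q_l,Q_r$ on the two sides of the slit are therefore real and bounded, and $Q_l\le Q_r$.

Reflection in both coordinate axes extends $Q$ to an even function that is meromorphic off $I\cup(-I)$ and vanishes at infinity. Its only poles are $\pm\lambda$. Cauchy's formula gives
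\[
Q(s)=\frac1{s+\lambda}-\frac1{s-\lambda}-\int_I\left(\frac1{s+\bar p}-\frac1{s-p}\right)d\nu(p),\qquad
d\nu=\frac{Q_r-Q_l}{2\pi}\,dy\ge0.
\]
With $s=x+jy$ and $V=g(\cdot,\lambda)-G^\nu$, this says that $Q=V_x-jV_y$.

The density of $\nu$ is bounded, so $V$ is continuous near $I$. Since $\im Q$ tends boundedly to zero at $I$, the function $V$ has a constant value $t$ on $I$. On the part of $\ell$ above $I$, one has $V_y=-\im Q<0$, and $V$ tends to zero at infinity. By symmetry, $0\le V\le t$ on all of $\ell$.

Now let $\mu$ be any positive measure on $\ell$, symmetric or not, with $\|\mu\|\le c$ and $G^\mu\le1$. Then
\begin{equation}\label{eq:dual}
G^\mu(\lambda)=\int V\,d\mu+\int G^\mu d\nu\le tc+\|\nu\|.
\end{equation}
Equality holds for $\mu=\mu_I$. Hence $\alpha_\lambda(c)=h_I(-\sigma)$.

\emph{Evaluation.} The harmonic conjugate $h_I^*$ has period $2\pi c$ around $I$. Normalize it to vanish on $(-1,0)$. Then $v=h_I+jh_I^*$ maps $\Cm\setminus I$ conformally onto the cylinder $0<\re v<1$, with $\im v$ taken modulo $2\pi c$. Write the inverse map as $s=-\varphi(v)$. By symmetry, the boundary points $s=0$ and $s=\infty$ correspond to $v=0$ and $v=j\pi c$.

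The real part of $\varphi$ is $0$ on $\re v=0$, apart from the pole, and is $1$ on $\re v=1$. Reflection extends $\varphi$ to a meromorphic function on $\mathbb C$ with
\[
\varphi(v+2)=\varphi(v)+2,\qquad\varphi(v+2\pi cj)=\varphi(v).
\]
Its only poles are simple and lie at $j\pi c+2\mathbb Z+2\pi cj\mathbb Z$. The function $\psi_c$ has the same properties. The difference $\varphi-\psi_c$ is elliptic with at most one simple pole in a period cell, so it is constant. It vanishes at $v=0$. Thus $\sigma=\psi_c(h_I(-\sigma))$, which proves the first assertion.

\emph{Nonreal points.} Assume $\omega>0$. The Green function is invariant under vertical translation, and (\ref{eq:dual}) does not require symmetry. Hence $\alpha_\lambda(c)\le\beta_\sigma(c)$. A measure in $\mathcal M(c)$ has mass at most $c/2$ on each half of $\ell$. By (\ref{eq:dual}), the upper half contributes at most $\beta_\sigma(c/2)$ to the potential at $\lambda$. On the lower half $g(\lambda,\cdot)\le2\sigma/\omega^2$, so that half contributes at most $c\sigma/\omega^2$.

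For the lower bound, let $I'\subset\ell$ be the segment of capacity $c/2$ centered at $-1+j\omega$. Apply Lemma \ref{lem:sweep} to the sum of $\mu_{I'}$ and its mirror image. This gives $\mu\in\mathcal M(c)$ with $G^\mu\ge h_{I'}$ on $\ell$. By the maximum principle in $S$, $G^\mu(\lambda)\ge h_{I'}(\lambda)=\beta_\sigma(c/2)$.

\emph{Expansions.} The Fourier transform of $(2c)^{-1}\cosh^{-2}(v/2c)$ is $2\pi c\xi/\sinh(\pi c\xi)$. Poisson summation for $\psi_c'$, followed by integration from $0$, gives (\ref{eq:intro}). The expansion for $c\to\infty$ follows from the first term of that series.

Pairing the terms $m$ and $-m$ in (\ref{eq:psi}) gives, for $0<v<1$,
\[
0<\psi_c(v)-\tanh\frac v{2c}\le1-\tanh\frac1{2c}\le2e^{-1/c}.
\]
This yields the expansion for $c\to0$ and the inequality $\beta<c\ln\frac{1+\sigma}{1-\sigma}$. Finally, $0<h_I(s)<-\re s$ in $S$ by the strong maximum principle, so $0<\beta<\sigma$. \done

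\pf{Theorem \ref{th:3}}
It suffices to bound the error in $p$. All constants are uniform over $\mathcal P$.

\emph{Upper bound.} Apply the fitting procedure of Theorem \ref{th:1} to the class (\ref{eq:modal}). Write $H=1/q+R$ and $\widehat H=1/\hat q+\widehat R$, with upper poles $p$ and $\hat p$. Inequality (\ref{eq:axis}) holds with probability at least $3/4$. On that event, for $C$ large enough,
\[
\Delta=\frac{(\widehat H-H)\,q\hat q}{CL^{3/2}(s-1)^{d+5}}=\frac{q-\hat q+(\widehat R-R)\,q\hat q}{CL^{3/2}(s-1)^{d+5}}
\]
satisfies the hypotheses of Lemma \ref{lem:three}. Its numerator at $p$ is $-\hat q(p)$, and $|\hat q(p)|\ge C^{-1}|p-\hat p|$. Hence $|p-\hat p|\le CL^{3/2}\eps^{1-\alpha}$.

\emph{Lower bound.} Choose $p\in\mathcal P$ with $\alpha_p(2n/L)=\alpha$, and take $B$ from Lemma \ref{lem:allpass} with $\lambda=p$. Put $\eta=\eta_0N^{-3}$, where $\eta_0>0$ is a small constant. Since $\mathcal P$ is connected and is not a point, it contains $p'$ with
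\[
|p-p'|=\eta\,\eps^{1-\alpha}\le1/(2N).
\]
Let $q,q'$ be the quadratics belonging to $p,p'$, and let $P=qq'$.

The logarithmic derivative of $B$ is at most $CN$ in modulus near $p$. Therefore $|B|\ge C^{-1}|B(p)|$ on the discs of radius $1/N$ about $p$ and $\bar p$. On these discs the function $\Phi=(q'-q)/(\eps B)$ is analytic, and $|\Phi|\le C\eta$ by (\ref{eq:B}). Let $w$ be the polynomial of degree at most three that interpolates $\Phi$ at the four zeros of $P$. It is real, and Hermite's formula gives
\[
w(s)=\frac1{2\pi j}\oint\frac{\Phi(z)}{P(z)}\,\frac{P(z)-P(s)}{z-s}\,dz,
\]
where the integral is over the two boundary circles. On them $|P|\ge C^{-1}N^{-2}$. The coefficients of $w$ are thus at most $C\eta N$ in modulus. Consequently $|w/P|\le C\eta N$ on the imaginary axis and on $\re s\le-1$.

The function $\eps Bw/P$ is strictly proper. At the zeros of $P$ it has the same residues as $(q'-q)/P=1/q-1/q'$. Its partial fraction expansion is therefore
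\[
\frac{\eps Bw}{P}=\frac1q-\frac1{q'}+\sum_i\frac{w(p_i)}{P(p_i)}\,\frac{r_i}{s-p_i}.
\]
Divide the conjugate pairs into two groups of at most $\lfloor n/2\rfloor$ pairs, and write the last sum as $R-R'$. On $\re s\ge-1$, both $|R|$ and $|R'|$ are at most $C\eta N^3=C\eta_0$. For $\eta_0$ small, $R$ and $R'$ belong to $\mathcal R_n$. The plants $1/q+R$ and $1/q'+R'$ then differ by at most $C\eps\eta N\le\eps/2$ on the axis. Lemma \ref{lem:test} and the bound $N\le CL^2$ complete the proof. \done

\pf{Theorem \ref{th:4}}
Let $K\subset\Cm$ be the union of a closed, piecewise smooth Jordan region above the real axis and its mirror image. Choose symmetric finite subsets of $\partial K$ whose counting measures, divided by $L$, converge weakly to $\mu_K$ as $L\to\infty$. The product $B_K=\prod_i(s+\bar p_i)/(s-p_i)$ over such a set has modulus one on the axis, and
\begin{equation}\label{eq:BK}
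\ln|B_K|=L\,(h_K+o(1))\quad\text{locally uniformly in }\Cm\setminus\partial K.
\end{equation}
The sets $K$ used below correspond to rectangles slightly smaller or slightly larger than $\mathbf\Theta$. In both cases $h_K(\lambda)\to h_F(\lambda)$ as the rectangles tend to $\mathbf\Theta$, by continuity of harmonic measure for these regions.

\emph{Lower bound.} Let $K$ lie in the interior of $F$, with upper component $K_+$. Fix a quadratic $q_0$ of the family with its zeros in $K$, and put $f=B_K/q_0^2$. Write $q_p=(s-p)(s-\bar p)$. We first find a real density $m$ on $\mathcal P$ such that
\begin{equation}\label{eq:mix}
f(s)=\int_{\mathcal P}\frac{m(p)}{q_p(s)}\,dA(p)\quad(s\notin F),\qquad
\int m\,dA=0,\qquad\int|m|\,dA\le\eps^{-1-o(1)},
\end{equation}
where $dA$ is area measure.

Let $f_+$ be the sum of the principal parts of $f$ in $K_+$, so that $f(s)=f_+(s)+\overline{f_+(\bar s)}$. Since $f=O(s^{-4})$, the sum of the residues of $f_+$ is purely imaginary. Hence $v=\re\int jf_+\,ds$ is single-valued and harmonic off $K_+$, and $v_x-jv_y=jf_+$.

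Fix a smooth real function $\chi$ that is zero near $K_+$ and is one outside a compact subset of the interior of $\mathcal P$. Put $m_0=\nabla^2(\chi v)/(2\pi)$. The Cauchy--Pompeiu formula, applied to $(\partial_x-j\partial_y)(\chi v)$, gives
\[
jf_+(s)=\int\frac{m_0(p)}{s-p}\,dA(p)\qquad(s\notin\mathcal P).
\]
Since $m_0$ is real, the first identity in (\ref{eq:mix}) holds with $m=2m_0\im p$. Multiplying it by $s^2$ and letting $s\to\infty$ gives the second.

For the third, take a fixed closed annular region around $K_+$, disjoint from it and containing the support of $\nabla\chi$. Normalize $v$ to vanish at a point of this region. Let $\gamma$ be a fixed contour separating the region from $K_+$. By Cauchy's formula, $f_+$, and hence $v$ and $\nabla v$, are bounded on the region by $C\max_\gamma|f|$. By (\ref{eq:BK}), this is at most $\eps^{-1-o(1)}$. This proves (\ref{eq:mix}).

Now consider an affine estimate with error at most $r$ with probability at least $3/4$, for every $\theta$. Put $\Lambda(H)=\int_0^T\phi\cdot(Hu)\,dt$, so that $|\Lambda(H)|\le\|\phi\|_2\|H\|_\infty$. The bias is
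\[
\delta(p)=b+\Lambda(R_0/q_p)-R_0(\lambda)/q_p(\lambda).
\]
The real and imaginary parts of the error are Gaussian, so $|\delta(p)|\le Cr$ and $\eps\|\phi\|_2\le Cr$. Integrating $\delta$ against $m$ and using (\ref{eq:mix}) gives
\[
|R_0(\lambda)f(\lambda)|\le|\Lambda(R_0f)|+\int|m\delta|\,dA\le r\,\eps^{-1-o(1)},
\]
because $\|R_0f\|_\infty=\|R_0/q_0^2\|_\infty\le C$. The left side is $\eps^{-h_K(\lambda)+o(1)}$. Hence $r\ge\eps^{1-h_K(\lambda)+o(1)}$. Let $K$ increase to $F$.

\emph{Upper bound.} Let $K$ contain $F$ in its interior and exclude $\lambda$. Fix a regular input. For a sufficiently large fixed integer $M$, put
\[
\Psi(s)=\frac{B_K(\lambda)}{B_K(s)}\left(\frac{\lambda-1}{s-1}\right)^M,\qquad
J(\theta)=\frac{R_0(\lambda)}{2\pi j}\int_{-j\infty}^{j\infty}\frac{\Psi(s)\,ds}{(s-\lambda)q_\theta(s)}.
\]
The function $\Psi$ is bounded and analytic in $\Cm$, and $\Psi(\lambda)=1$. Close the contour to the left. The residue at $\lambda$ gives $H(\lambda,\theta)$. The remainder is an integral over fixed curves around $F$ in the interior of $K$. By (\ref{eq:BK}), it is at most $\eps^{1-h_K(\lambda)+o(1)}$, uniformly in $\theta$.

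The noise-free output has Laplace transform $\hat uR_0/q_\theta$. On the axis, $\Psi/((s-\lambda)\hat uR_0)$ has $L^2$ norm at most $C|B_K(\lambda)|$. By Parseval's identity, $J(\theta)=\int_0^\infty\phi\cdot(Hu)\,dt$ for some $\phi$ independent of $\theta$, with $\|\phi\|_2\le C|B_K(\lambda)|$.

Choose $T$ so that $Hu$ has $L^2$ norm at most $\eps$ on $(T,\infty)$ for every $\theta$. In the estimate $\int_0^T\phi\,dY$, both the truncation error and the standard deviation are at most $\eps\|\phi\|_2\le\eps^{1-h_K(\lambda)+o(1)}$. Apply Chebyshev's inequality, and let $K$ decrease to $F$. \done

\pf{Corollary \ref{cor:1}}
For nonreal $\lambda$, the number $q_\theta(\lambda)-\lambda^2$ is an invertible real linear function of $(2\zeta_p\omega_p,\omega_p^2)$. Hence $\theta\mapsto H(\lambda,\theta)$ is injective for $\omega_p>0$, and maps a neighborhood of $\mathbf\Theta$ diffeomorphically onto an open subset of $\mathbb C$. Small errors in $\theta$ and in $H(\lambda,\theta)$ are therefore comparable, and Theorem \ref{th:4} gives the first assertion.

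For $\lambda=j\omega\ne0$, let $T\ge1/\eps$ be a multiple of $2\pi/|\omega|$, and take $u(t)=\sqrt{2/T}\cos\omega t$. The estimate $\sqrt{2/T}\int_0^Te^{-j\omega t}dY$ of $H(j\omega,\theta)$ has variance $2\eps^2$ and bias $O(1/T)$, uniformly on $\mathbf\Theta$. The same inversion gives the error $O(\eps)$. \done

\end{document}
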